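\documentclass[oneside,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{mexample}{Motivational Example}

\newcommand{\PCE}{\textsc{PCE-Coherence}}
\newcommand{\PCEx}{\textsc{PCE-Extension}}
\newcommand{\GNP}{\mathrm{GNP}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\In}{\mathit{in}}
\newcommand{\Out}{\mathit{out}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Sol}{Sol}

\title{Coherence of probabilistic constraints on mixed Nash equilibria\\ is $\ER$-complete for entry games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
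\maketitle

\begin{abstract}
\noindent An observer who knows that a game will end in a Nash equilibrium, but not in which one, may assign probabilities to the actions. The assignment is coherent if some distribution over equilibria induces it. Preto, Ferm\'e and Finger proved that deciding coherence is NP-complete for pure equilibria of graphical games and for mixed equilibria of two-player games. We treat exact mixed equilibria, with real probabilities, of games with many players. Our main theorem is that coherence is complete for the existential theory of the reals ($\ER$), even with one constraint, over entry games. In these games a player either stays out, for utility zero, or enters, for a player-specific utility that is a non-increasing, possibly constant, function of the number of other entrants. Over entry games the problem is polynomial for pure equilibria, and NP-complete for mixed equilibria when the utilities are affine. We also classify the one-constraint problem for mixed equilibria of graphical games with fixed bounds $k\geq1$ on neighbors and $s\geq2$ on actions: it is polynomial if $k=1$, NP-complete if $k=s=2$, and $\ER$-complete otherwise.
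\end{abstract}

\section{Introduction}

A game may have many Nash equilibria, so the knowledge that an equilibrium will be played does not tell an outsider what the players will do. Preto, Ferm\'e and Finger~\cite{PFF} model this situation by an \emph{observable game}, which is a game together with constraints on the probabilities of its actions. The constraints are \emph{coherent} when a lottery over equilibria satisfies them. Coherence is a minimal demand on a forecast, and one would hope that it is easy to check when the interaction among the players is simple.

\begin{mexample}
Several ferry companies decide simultaneously whether to serve a new route. A company that stays out earns nothing. A company that enters earns an amount that depends on its own fleet and on how many rivals enter, and an additional rival never helps it. A port authority has estimated the chance that each company enters. Before investing in a terminal, it wants to know whether these estimates are compatible with equilibrium behavior. The simplest such question is whether one given company enters in any equilibrium at all.
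\end{mexample}

We call games of this kind \emph{entry games}. We are concerned with the two problems posed in~\cite{PFF}.
\begin{description}
\item[The Coherence Problem] Decide whether some distribution over the equilibria satisfies the observer's constraints.
\item[The Extension Problem] Among the distributions that do, find the least and the greatest probability of a given action.
\end{description}

The main results of~\cite{PFF} say that Coherence is NP-complete in two settings: for pure equilibria, in classes where their existence is already NP-complete, and for mixed equilibria of two-player games. Mixed equilibria with more players are not classified there. For three players with arbitrarily many actions, results on constrained equilibria~\cite{GMVY,BH} imply hardness for the class $\ER$, which contains NP and captures the solvability of polynomial systems over the reals. Those reductions use the actions to name the variables of the system. In an entry game there are two actions, no player can tell its opponents apart, competition is monotone, and a pure equilibrium always exists.

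We prove the following. Mixed equilibria are exact and have real probabilities, and utilities are rational numbers written in binary.
\begin{itemize}
\item Coherence for mixed equilibria of entry games is $\ER$-complete, even with a single constraint (Theorem~\ref{thm:main}, our main result). So, unless $\mathrm{NP}=\ER$, the NP upper bound of~\cite{PFF} does not extend to these games. Utilities are player-specific and non-increasing, and the reduction uses some constant ones.
\item Over entry games, Coherence is polynomial for pure equilibria (Theorem~\ref{thm:pure}). For mixed equilibria it is NP-complete when the utilities are affine (Theorem~\ref{thm:affine}).
\item For mixed equilibria of the graphical games of~\cite{PFF}, with fixed bounds $k\geq1$ on neighbors and $s\geq2$ on actions, Coherence with one constraint is polynomial if $k=1$, NP-complete if $k=s=2$, and $\ER$-complete otherwise. The first and last cases also hold with any number of constraints (Theorem~\ref{thm:graph}).
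\item In each of these hard cases, it is equally hard to approximate Extension with error below $\frac12$ (Corollary~\ref{cor:ext}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:model} defines the problems and entry games. Section~\ref{sec:solving} gives upper bounds. Section~\ref{sec:mixed} contains the completeness theorems for mixed equilibria. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:concl} says what remains open.

\section{Preliminaries}\label{sec:prelim}

A \emph{game} $G$ has finitely many players. Player $i$ has a finite set $A_i$ of actions, disjoint from those of the other players, and a set $N_i$ of \emph{neighbors}. Its utility is rational and depends only on its own action and on those of its neighbors. The neighbor relation need not be symmetric. Following~\cite{PFF}, $\GNP^s_k$ is the class of games with $|N_i|\leq k$ and $|A_i|\leq s$, each utility being given by a table, and $\GNP_k=\bigcup_s\GNP^s_k$. We allow $k=1$, so that $\GNP_1$ contains all two-player games.

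A \emph{mixed profile} $\sigma$ gives each player a distribution over its actions, and the players randomize independently. We regard $\sigma$ as a vector with one coordinate $\sigma(a)$ for each action $a$. It is a \emph{(mixed Nash) equilibrium} if every action of positive probability is a best response, and it is \emph{pure} if all its coordinates are $0$ or $1$. The set $E_G$ of equilibria is compact, and it is nonempty~\cite{Nash}.

When player $i$ has two actions we call them $\In_i$ and $\Out_i$, write $x_i=\sigma(\In_i)$, and let $D_i$ be the expected utility of $\In_i$ minus that of $\Out_i$. The equilibrium condition for this player is
\begin{equation}\label{eq:NE}
x_i>0\ \Rightarrow\ D_i\geq0,\qquad\qquad x_i<1\ \Rightarrow\ D_i\leq0.
\end{equation}

The class $\ER$ consists of the problems that reduce in polynomial time to deciding existential sentences over the ordered field of reals~\cite{SS}. We use the following complete problem.

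\begin{proposition}[Abrahamsen, Adamaszek and Miltzow~\cite{AAM}]\label{prop:inv}
It is $\ER$-complete to decide whether a system of equations of the forms $\xi=1$, $\xi+\eta=\zeta$ and $\xi\eta=1$ has a solution with all variables in $[\frac12,2]$.
\end{proposition}

\section{Formalizing the problems}\label{sec:model}

An \emph{observable game} is a pair $\langle G,\Pi\rangle$, where $\Pi=\{P(\alpha_j)\bowtie_j p_j\mid 1\leq j\leq K\}$ is a set of \emph{probabilistic constraints on equilibria} (PCE). Here each $\alpha_j$ is an action, ${\bowtie_j}\in\{\leq,\geq,=\}$, and $p_j\in[0,1]$ is rational.

\begin{definition}[PCE problems~\cite{PFF}]
The observable game $\langle G,\Pi\rangle$ is \emph{coherent} if some vector $P\in\conv(E_G)$ satisfies $\Pi$. \PCE\ asks whether this is the case. Given a coherent observable game and an action $a$, \PCEx\ asks for the minimum and the maximum of $P(a)$ over all such vectors. In the \emph{pure} versions, $E_G$ is replaced by the set of pure equilibria.
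\end{definition}

Mixed equilibria are allowed unless we say otherwise. In~\cite{PFF} all probabilities are rational. We take them to be real, since a game with three players need not have a rational equilibrium. The two conventions agree for pure equilibria and for the games of Lemma~\ref{lem:linear}, which include all two-player games.

\begin{definition}[Entry game]
An \emph{entry game} with $n$ players is given by tables of non-increasing functions $d_i\colon\{0,\dots,n-1\}\to\mathbb{Q}$, one for each player. Action $\Out_i$ has utility $0$. Action $\In_i$ has utility $d_i(h)$ when $h$ other players enter. The game is \emph{affine} if every $d_i$ is an affine function.
\end{definition}

Entry games are congestion games on two parallel links with player-specific costs, so they have pure equilibria~\cite{Mil}.

\begin{example}
Take three companies with $d_i(h)=\frac12-h$, and the constraints $P(\In_i)=\frac14$ for $i=1,2,3$. Every pure equilibrium has exactly one entrant, so the constraints are incoherent in the pure version. They are coherent in the mixed version, because the profile $x=(\frac14,\frac14,\frac14)$ makes every company indifferent.
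\end{example}

Our reductions share one format. A \emph{gap reduction} maps an instance of a decision problem, in polynomial time, to a game and an action $a$ of a two-action player. For a positive instance, some equilibrium has $\sigma(a)=1$. For a negative instance, every equilibrium has $\sigma(a)=0$.

\begin{lemma}\label{lem:gap}
Let $\mathcal{C}$ be $\mathrm{NP}$ or $\ER$, and suppose that a $\mathcal{C}$-hard problem has a gap reduction to a class of games. Then \PCE\ over that class is $\mathcal{C}$-hard with one constraint. Moreover, unless $\mathrm{P}=\mathcal{C}$, neither value of \PCEx\ can be approximated in polynomial time with additive error less than $\frac12$, even for $\Pi=\varnothing$.
\end{lemma}

\begin{proof}
The constraint $P(a)=1$ is coherent exactly for positive instances. The empty set of constraints is always coherent. Under it, the maximum of $P(a)$ is $1$ for positive instances and $0$ for negative ones. The minimum probability of the same player's other action is $0$ and $1$, respectively.
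\end{proof}

\section{Solving the problems}\label{sec:solving}

We first solve the pure version over entry games. We then give two membership results for mixed equilibria, both based on Carath\'eodory's Theorem as in~\cite{PFF}.

\subsection{An algorithm for pure equilibria of entry games}

\begin{theorem}\label{thm:pure}
The pure versions of \PCE\ and \PCEx\ over entry games are solvable in polynomial time.
\end{theorem}

\begin{proof}
For $0\leq h\leq n$ let $O_h=\{i\mid h\geq1,\ d_i(h-1)<0\}$ and $I_h=\{i\mid h<n,\ d_i(h)>0\}$. The pure equilibria with $h$ entrants are the integer points of
\[
X_h=\Big\{x\in[0,1]^n \ \Big|\ \textstyle\sum_i x_i=h,\ \ x_i=0\ (i\in O_h),\ \ x_i=1\ (i\in I_h)\Big\}.
\]
A vertex of $X_h$ has at most one fractional coordinate, hence none, since $h$ is an integer. So the convex hull of the pure equilibria is $\conv(\bigcup_h X_h)$. As in Balas's formulation~\cite{Balas}, this is the set of sums $\sum_h x^h$ subject to
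\[
\textstyle\sum_h\pi_h=1,\quad 0\leq x^h_i\leq\pi_h,\quad \sum_i x^h_i=h\pi_h,\quad x^h_i=0\ (i\in O_h),\quad x^h_i=\pi_h\ (i\in I_h).
\]
Adding $\Pi$ makes both problems linear programs of polynomial size.
\end{proof}

\subsection{Witnesses for mixed equilibria}

\begin{lemma}\label{lem:ER}
\PCE\ is in $\ER$ over entry games and over $\GNP_k$ for every fixed $k$.
\end{lemma}

\begin{proof}
By Carath\'eodory's Theorem, applied to the $K$ constrained coordinates, a mixture of $K+1$ equilibria suffices. Quantify existentially over $K+1$ profiles and their weights. In $\GNP_k$, expected utilities are explicit polynomials of polynomial size. In an entry game, fix a player $i$ and list its opponents as $j_1,\dots,j_{n-1}$. Introduce variables $\rho_{\ell,h}$ for the probability that exactly $h$ of the first $\ell$ opponents enter. They are defined by $\rho_{0,0}=1$ and
\[
\rho_{\ell,h}=(1-x_{j_\ell})\rho_{\ell-1,h}+x_{j_\ell}\rho_{\ell-1,h-1},
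\]
with $\rho_{\ell,h}=0$ unless $0\leq h\leq\ell$. Then $D_i=\sum_h d_i(h)\rho_{n-1,h}$. In both cases the equilibrium conditions and $\Pi$ form a formula of polynomial size.
\end{proof}

\begin{lemma}\label{lem:linear}
\PCE\ is in $\mathrm{NP}$ over affine entry games and over $\GNP_1$. For these games, coherent constraints are satisfied by a rational mixture of rational equilibria.
\end{lemma}

\begin{proof}
In both classes the expected utility of each action is an affine function of the profile. Given nonempty sets $T_i\subseteq A_i$, let $E_T$ consist of the profiles in which, for each $i$, only actions of $T_i$ are used and all actions of $T_i$ are best responses. Each $E_T$ is a rational polytope whose vertices have polynomial size, and $E_G=\bigcup_T E_T$. So coherent constraints are satisfied by a mixture of $K+1$ such vertices. We guess these profiles, check that they are equilibria, and find the weights by linear programming.
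\end{proof}

\section{Completeness allowing mixed equilibria}\label{sec:mixed}

\subsection{Complexity of \PCE\ over affine entry games}

The affine case introduces a device that the main theorem also needs. Some players, the \emph{guards}, keep the expected number of entrants at or above a threshold. Another player, the \emph{leader}, can enter only when that threshold is met exactly.

\begin{theorem}\label{thm:affine}
\PCE\ over affine entry games is NP-complete. It is NP-hard even with one constraint and utilities of the form $d_j(h)=c_j-h$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:linear} gives membership. We give a gap reduction from Subset Sum. Let $w_1,\dots,w_m$ be positive integers with target $w$, where $1\leq w\leq\sum_i w_i$. Put $B=1+\sum_i w_i$ and $\theta=w/B\in(0,1)$. The game has a leader $0$ with $c_0=\theta$, two guards with $c_j=1+\theta$, and players $i=1,\dots,m$ with $c_i=1+\theta-w_i/B$. Writing $S=\sum_jx_j$, we have $D_j=c_j-S+x_j$.

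In any equilibrium $S\geq1+\theta$, since otherwise both guards enter surely and $S\geq2$. If $x_0>0$, then $D_0\geq0$ gives $S\leq\theta+x_0$, so $x_0=1$ and $S=1+\theta$. The other probabilities thus add up to $\theta<1$. Each positive one among them has $D_j=0$, that is, $x_j=S-c_j$. Hence the guards stay out and $x_i\in\{0,w_i/B\}$, which yields a subset of sum $w$.

Conversely, given such a subset $I$, let $x_0=1$, let $x_i=w_i/B$ for $i\in I$, and let everyone else stay out. Then $S=1+\theta$ and \eqref{eq:NE} holds for all players. Apply Lemma~\ref{lem:gap} with $a=\In_0$.
\end{proof}

\subsection{Complexity of \PCE\ over entry games}

A \emph{separable system} $Q$ in variables $v_1,\dots,v_m$ is a finite list of inequalities
\begin{equation}\label{eq:sep}
q_0+\sum_{i=1}^m\big(q_iv_i+q'_iv_i^2\big)\geq0
\end{equation}
with rational coefficients, which includes $1-v_i^2\geq0$ for every $i$. Let $\Sol(Q)\subseteq[-1,1]^m$ be its set of solutions.

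\begin{lemma}\label{lem:sep}
It is $\ER$-hard to decide whether a separable system has a solution.
\end{lemma}

\begin{proof}
In a system of Proposition~\ref{prop:inv}, write each variable as $(5+3v)/4$ with $v\in[-1,1]$. Replace each product $vv'$ of distinct variables by $2w^2-(v^2+v'^2)/2$, where $w\in[-1,1]$ is a new variable subject to $2w=v+v'$. Finally, write each equation as two inequalities.
\end{proof}

We shall turn $Q$ into an entry game $G_Q$. The distribution of the number of entrants carries the same information as a polynomial $F$ whose roots are the rescaled entry probabilities. A player who stays out can check one affine inequality in the coefficients of $F$. The difficulty is that these coefficients blend all the roots together. We therefore use the indifference of a randomizing player to copy a quadratic function of its own root into one value of $F$. Further players supply the roots that allow $F$ to take these values. By requiring $F$ to be even, we make two players hold the same variable $v_i$. Their two quadratic functions then reveal both $v_i$ and $v_i^2$, exactly, as linear functions of $F$.

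\subsubsection{Building the game}

Set
\[
L=6m,\qquad \beta=(3L)^L,\qquad \delta=\frac{1}{2L^2\beta},\qquad a_i=6i-5,\quad b_i=6i-3,\quad r_i=6i-1\quad(1\leq i\leq m).
\]
The numbers $\pm a_i,\pm b_i,\pm r_i$ are the $L$ odd integers between $-L$ and $L$. The \emph{cells} are the $L$ open intervals of length $2$ centered at them.

The \emph{position} of player $j$ is $y_j=2L(2x_j-1)$. For an integer $h$ let
\[
B_{\ell,h}(t)=(t-2L)^h(t+2L)^{\ell-h}\quad\text{if } 0\leq h\leq\ell,\qquad B_{\ell,h}=0\quad\text{otherwise}.
\]
Note that $t-y_j=x_j(t-2L)+(1-x_j)(t+2L)$. So, if $J$ is a set of $\ell$ players and $Y$ is the random number of entrants among them, independence gives
\begin{equation}\label{eq:gen}
\E\,B_{\ell,Y}(t)=\prod_{j\in J}(t-y_j).
\end{equation}
Also,
\begin{equation}\label{eq:bound}
|B_{L-1,h}(t)|\leq(3L)^{L-1}<\beta\qquad\text{for } 0\leq t\leq L.
\end{equation}

On polynomials $F$ of degree at most $L$, define the linear functions
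\[
V_i(F)=\frac{F(a_i)+F(b_i)}{\beta\delta(a_i+b_i)},\qquad
W_i(F)=\frac{(a_i-r_i)V_i(F)}{\delta}-\frac{F(a_i)}{\beta\delta^2}.
\]
Suppose that a real number $z_i$ satisfies
\begin{equation}\label{eq:values}
F(a_i)=\beta z_i(a_i-r_i-z_i),\qquad F(b_i)=\beta z_i(b_i+r_i+z_i).
\end{equation}
Then $F(a_i)+F(b_i)=\beta z_i(a_i+b_i)$, and substitution gives
\begin{equation}\label{eq:read}
V_i(F)=z_i/\delta,\qquad W_i(F)=(z_i/\delta)^2.
\end{equation}

A \emph{test} is an affine function $\lambda$ on polynomials of degree at most $L$, and $F$ \emph{passes} it if $\lambda(F)\geq0$. We use the following tests:
\begin{enumerate}[(a)]
\item the zero function;
\item the coefficient of $t^e$ in $F$, and its negative, for each odd $e<L$;
\item $(-1)^{(L-\tau)/2}F(\tau)-\frac12$, for each even integer $\tau\in[-L,L]$;
\item $q_0+\sum_i\big(q_iV_i(F)+q'_iW_i(F)\big)$, for each inequality \eqref{eq:sep} of $Q$.
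\end{enumerate}
A polynomial passes (b) exactly when it is even. A polynomial of degree $L$ that passes (c) changes sign across every cell. It therefore has one simple root in each cell and no other roots.

The game $G_Q$ has a \emph{leader} $0$, with
\[
d_0(h)=L/2-h\quad\text{for } h\leq L,\qquad d_0(h)=L/2-h-1\quad\text{for } h>L.
\]
Every other player $j$ has $d_j(h)=\varphi_j(h-1)$, where $\varphi_j\colon\mathbb{Z}\to\mathbb{Q}$ is as follows.
\begin{itemize}
\item For each test $\lambda$ there are $L+1$ \emph{guards} $g$. With $\|\lambda\|=\max_{h\in\mathbb{Z}}|\lambda(B_{L,h})|$, they have
\[
\varphi_g(h)=(1+4\|\lambda\|)(L/2-h)-\lambda(B_{L,h}).
\]
\item For each $i\leq m$ there are two \emph{variable players} $i^+$ and $i^-$, with
\begin{align*}
\varphi_{i^+}(h)&=\beta\big(2L(L-1-2h)-r_i\big)-B_{L-1,h}(a_i),\\
\varphi_{i^-}(h)&=\beta\big(2L(L-1-2h)+r_i\big)+B_{L-1,h}(b_i).
\end{align*}
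\item There are $4m$ \emph{free players}, with $\varphi_j=0$.
\end{itemize}
Let $J^*$ be the set of variable and free players, so that $|J^*|=L$.

When $h$ grows by one, the utility of a guard drops by at least $1+2\|\lambda\|$. That of a variable player drops by at least $4L\beta-2\beta$, by \eqref{eq:bound}. So $G_Q$ is an entry game. It has polynomially many players and its utilities have polynomially many bits, and the formulas above compute it in polynomial time.

Let $H$ be the number of entrants other than the leader, and let $H_j$ be the number of entrants other than the leader and $j$. In every profile,
\begin{equation}\label{eq:leader}
D_0=L/2-\E H-\Pr[H>L].
\end{equation}
Suppose now that $x_0=1$ and $\E H=L/2$. Then for $j\neq0$ we have $D_j=\E\varphi_j(H_j)$ and $\E H_j=L/2-x_j$, so that $\E[2L(L-1-2H_j)]=y_j$. In particular, a guard $g$ of a test $\lambda$ has
\begin{equation}\label{eq:guard}
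D_g=(1+4\|\lambda\|)\,x_g-\lambda(\E B_{L,H_g}).
\end{equation}
Suppose in addition that all guards stay out. Put $F=\prod_{j\in J^*}(t-y_j)$ and $F_j=F/(t-y_j)$. Then \eqref{eq:gen} gives $F_j=\E B_{L-1,H_j}$ for $j\in J^*$, and therefore
\begin{equation}\label{eq:var}
D_{i^+}=\beta(y_{i^+}-r_i)-F_{i^+}(a_i),\qquad D_{i^-}=\beta(y_{i^-}+r_i)+F_{i^-}(b_i).
\end{equation}

\subsubsection{From equilibria to solutions}

\begin{lemma}\label{lem:sound}
If an equilibrium of $G_Q$ has $x_0>0$, then $x_0=1$, and there is $v\in\Sol(Q)$ with $y_{i^+}=r_i+\delta v_i$ for all $i$.
\end{lemma}

\begin{proof}
\emph{The number of entrants.} A guard $g$ of the zero test has $d_g(h)=L/2+1-h$, so $D_g\geq L/2+1-x_0-\E H$. If this lower bound were positive, all $L+1$ such guards would enter surely. Then $\E H\geq L+1$ and the bound would be negative. Hence $x_0+\E H\geq L/2+1$. Since $x_0>0$, \eqref{eq:leader} gives $\E H+\Pr[H>L]\leq L/2$. Together these inequalities force
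\[
x_0=1,\qquad \E H=L/2,\qquad \Pr[H>L]=0.
\]

\emph{The tests are passed.} By independence, at most $L$ players other than the leader have $x_j>0$. Choose a set $J$ of exactly $L$ players, not including the leader, that contains them. Put $F=\prod_{j\in J}(t-y_j)$, which equals $\E B_{L,H}$ by \eqref{eq:gen}. Each test $\lambda$ has $L+1$ guards, so one of them, $g$, has $x_g=0$. For this guard $H_g=H$ almost surely, and \eqref{eq:guard} and \eqref{eq:NE} give $-\lambda(F)=D_g\leq0$. Thus $F$ passes every test.

\emph{The players who randomize.} By (c), each cell contains exactly one of the positions $y_j$ with $j\in J$. In particular, every $j\in J$ has $|y_j|<L$, hence $\frac14<x_j<\frac34$ and $D_j=0$. By \eqref{eq:guard}, a guard in $J$ would have $D_g>\frac14(1+4\|\lambda\|)-\|\lambda\|>0$. So $J$ contains no guard. It follows that $J=J^*$ and that all guards stay out.

\emph{Reading the variables.} Now \eqref{eq:var} applies, and both of its expressions vanish. By \eqref{eq:bound}, $|F_{i^+}(a_i)|$ and $|F_{i^-}(b_i)|$ are less than $\beta$. So $y_{i^+}$ lies in the cell of $r_i$ and $y_{i^-}$ lies in the cell of $-r_i$. By (b), $-y_{i^+}$ is also a root of $F$ in the latter cell, whence $y_{i^-}=-y_{i^+}$. With $z_i=y_{i^+}-r_i$, the vanishing of \eqref{eq:var} becomes
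\[
F_{i^+}(a_i)=F_{i^-}(b_i)=\beta z_i.
\]
Multiplying by $a_i-y_{i^+}$ and by $b_i-y_{i^-}$, respectively, we obtain \eqref{eq:values}. By \eqref{eq:read} and the tests (d), the point $v=z/\delta$ solves $Q$.
\end{proof}

\subsubsection{From solutions to equilibria}

\begin{lemma}\label{lem:complete}
For every $v\in\Sol(Q)$, the game $G_Q$ has an equilibrium with $x_0=1$ and $y_{i^+}=r_i+\delta v_i$ for all $i$.
\end{lemma}

\begin{proof}
Put $z_i=\delta v_i$ and $\eta_i=r_i+z_i$, so that $|z_i|\leq\delta\leq\frac12$. Let $\Gamma=\{a_1,b_1,\dots,a_m,b_m\}$. For $c\in\Gamma$, let $u_c$ be the value that \eqref{eq:values} prescribes for $F(c)$. Then $|u_c|\leq2L\beta\delta$. Define
\[
R(t)=\prod_{i=1}^m(t^2-\eta_i^2),\qquad C(t)=\prod_{c\in\Gamma}(t^2-c^2),\qquad C_c(t)=\frac{C(t)}{t^2-c^2},\qquad \gamma_c=\frac{u_c}{R(c)\,C_c(c)}.
\]
Here $C_c(c)$ is a nonzero integer. Also $|R(c)|\geq1$, since $|c-\eta_i|\geq\frac32$ and $c+\eta_i\geq1$. Hence $|\gamma_c|\leq 2L\beta\delta$, and
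\begin{equation}\label{eq:small}
\sum_{c\in\Gamma}|\gamma_c|\leq\frac L3\cdot2L\beta\delta=\frac13.
\end{equation}
Let
\[
F(t)=R(t)\Big(C(t)+\sum_{c\in\Gamma}\gamma_cC_c(t)\Big).
\]
This polynomial is even and monic of degree $L$. It vanishes at every $\pm\eta_i$, and $F(c)=u_c$ for $c\in\Gamma$. So it passes (a) and (b), and by \eqref{eq:read} it passes (d).

For (c), let $\tau\in[-L,L]$ be an even integer. Then $|\tau^2-c^2|\geq1$ for $c\in\Gamma$. Also $|\tau^2-\eta_i^2|\geq1$, since $\big||\tau|-\eta_i\big|\geq\frac12$ and $\eta_i\geq\frac92$. The monic polynomial $RC$ has one root in each cell, and $(L-\tau)/2$ cells lie to the right of $\tau$. Therefore $(-1)^{(L-\tau)/2}R(\tau)C(\tau)\geq1$. By \eqref{eq:small},
\[
\frac{F(\tau)}{R(\tau)C(\tau)}=1+\sum_{c\in\Gamma}\frac{\gamma_c}{\tau^2-c^2}\geq\frac23.
\]
So $F$ passes (c), and it has $L$ distinct real roots in $(-L,L)$.

Give $i^+$ the position $\eta_i$ and $i^-$ the position $-\eta_i$, and give the remaining $4m$ roots to the free players. This defines probabilities $x_j=\frac12+y_j/(4L)\in(0,1)$ for $j\in J^*$. Let the leader enter and let all guards stay out. The roots of $F$ add up to zero, so $\E H=L/2$, and $H\leq L$ almost surely.

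It remains to check \eqref{eq:NE}. The leader has $D_0=0$ by \eqref{eq:leader}. A guard has $D_g=-\lambda(F)\leq0$ by \eqref{eq:guard}. Dividing the equations \eqref{eq:values} by the nonzero numbers $a_i-\eta_i$ and $b_i+\eta_i$ gives $F_{i^+}(a_i)=F_{i^-}(b_i)=\beta z_i$. So the variable players are indifferent by \eqref{eq:var}. The free players are always indifferent.
\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
For mixed equilibria with real probabilities, \PCE\ over entry games is $\ER$-complete. It is $\ER$-hard even when the only constraint is $P(\In_0)=1$ for a given player $0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:ER} gives membership. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, the map $Q\mapsto(G_Q,\In_0)$ is a gap reduction from the problem of Lemma~\ref{lem:sep}. Apply Lemma~\ref{lem:gap}.
\end{proof}

The same two lemmas describe which forecasts about the variable players are coherent.

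\begin{corollary}\label{cor:univ}
Let $Q$ be a separable system and let $p\in[-1,1]^m$ be rational. The constraints
\[
P(\In_0)=1,\qquad P(\In_{i^+})=\frac12+\frac{r_i+\delta p_i}{4L}\quad(1\leq i\leq m)
\]
are coherent in $G_Q$ if, and only if, $p\in\conv(\Sol(Q))$.
\end{corollary}

\begin{proof}
The first constraint confines the mixture to equilibria with $x_0=1$. Over these, the vector with coordinates $(y_{i^+}-r_i)/\delta$ ranges exactly over $\Sol(Q)$.
\end{proof}

\begin{example}
For the system $1-v_1^2-v_2^2\geq0$, the coherent forecasts of Corollary~\ref{cor:univ} are the rational points of a disc. Thus no finite list of equilibria generates all coherent forecasts of this entry game, in contrast with two-player games.
\end{example}

\subsection{Complexity of \PCE\ over $\GNP^s_k$}

We turn to the classes for which~\cite{PFF} settles the pure version. Two of them need special arguments for the upper bound.

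\begin{lemma}\label{lem:one}
For fixed $s$, \PCE\ over $\GNP^s_1$ is in $\mathrm{P}$.
\end{lemma}

\begin{proof}
For a player $i$, consider two kinds of linear equations on its mixed strategy: $\sigma(a)=0$ for some $a\in A_i$, and the indifference between two actions of some player $j$ with $N_j=\{i\}$. Let $Z_i$ be the set of mixed strategies that are the unique solution of $\sum_{a\in A_i}\sigma(a)=1$ together with at most $s-1$ of these equations. For fixed $s$, we can list $Z_i$ in polynomial time.

Each condition defining a polytope $E_T$ in the proof of Lemma~\ref{lem:linear} involves the strategy of at most one player. So a nonempty $E_T$ is a product of polytopes, and the vertices of its $i$th factor lie in $Z_i$. Thus $\conv(E_G)$ is the convex hull of $E_G\cap\prod_iZ_i$.

In the graph joining each player to its neighbor, each component has at most one cycle. We can therefore maximize a linear function over $E_G\cap\prod_iZ_i$ in polynomial time. In each component, try all strategies in $Z_i$ for one player $i$ on the cycle, if there is one, and use dynamic programming on the remaining forest.

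For rational polytopes with a known polynomial bound on the size of their vertices or defining inequalities, linear optimization and separation are polynomial-time equivalent~\cite[Theorem~6.4.9]{GLS}. Hence we can separate over $\conv(E_G)$, and so over its intersection with the constraints $\Pi$. By the same equivalence, we can decide whether this intersection is empty.
\end{proof}

\begin{lemma}\label{lem:two}
\PCE\ over $\GNP^2_2$ with one constraint is in $\mathrm{NP}$.
\end{lemma}

\begin{proof}
A constraint $P(a)\geq p$ or $P(a)\leq p$ is coherent exactly when a single equilibrium satisfies it, and $P(a)=p$ is coherent exactly when both of these are. So suppose that an equilibrium satisfies one such inequality. We show that an equilibrium with a short description does too. Players with one action may be treated as constants.

Impose the inequality and the bounds $0\leq x_i\leq1$. For each player also impose one of the following conditions that holds in the given equilibrium: $x_i=0$ and $D_i\leq0$; $x_i=1$ and $D_i\geq0$; or $D_i=0$. All solutions of this system are equilibria. The system consists of inequalities $f\geq0$ with
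\[
f=c_0+c_1x_i+c_2x_j+c_3x_ix_j,\qquad i\neq j,
\]
where some coefficients may vanish. Its solution set is nonempty and compact, so it has a lexicographically least point $x^*$. Consider the nonzero polynomials $f$ of the system with $f(x^*)=0$.
\begin{itemize}
\item If $c_0c_3=c_1c_2$, then $f$ is the product of an affine function of $x_i$ and an affine function of $x_j$. One factor vanishes at $x^*$, and we call its variable \emph{pinned}. This variable has a rational value of polynomial size, and $f$ stays zero as long as that value is kept.
\item Otherwise $c_2+c_3x_i^*\neq0$, and near $x^*$ the equation $f=0$ says that $x_j=-(c_0+c_1x_i)/(c_2+c_3x_i)$. This is an invertible fractional linear map. We draw an edge between $i$ and $j$.
\end{itemize}
Take a component of the resulting multigraph, and let $t$ be its variable of least index. Composing maps along a spanning tree expresses every variable of the component as an invertible fractional linear function of $t$, with coefficients of polynomial size. After clearing denominators, each remaining edge gives either an identity or a nonzero polynomial equation in $t$ of degree at most two.

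If all of these were identities and the component had no pinned variable, we could decrease $t$ slightly and move the component with it. Tight inequalities would stay tight and strict ones would stay strict, contradicting the choice of $x^*$. Hence $t$ is determined by a pinned variable or is a root of one of these equations. So every coordinate of $x^*$ has the form $u\pm\sqrt w$, with $u$ and $w$ rationals of polynomial size.

This point is the certificate. Each sign needed to check it involves at most two square roots, and can be computed exactly in polynomial time by squaring.
\end{proof}

\begin{theorem}\label{thm:graph}
Fix $k\geq1$ and $s\geq2$. For mixed equilibria with real probabilities, \PCE\ over $\GNP^s_k$ is:
\begin{enumerate}[(i)]
\item in $\mathrm{P}$, if $k=1$;
\item NP-complete when restricted to one constraint, if $k=s=2$;
\item $\ER$-complete, and already $\ER$-hard with one constraint, in all other cases.
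\end{enumerate}
Over $\GNP_k$ it is NP-complete for $k=1$ and $\ER$-complete for $k\geq2$.
\end{theorem}

\begin{proof}
The upper bounds are Lemmas~\ref{lem:ER}, \ref{lem:linear}, \ref{lem:one} and~\ref{lem:two}. Hardness over $\GNP_1$ follows from the NP-hardness of \PCE\ for two-player games~\cite{PFF}, and hardness over $\GNP_k$ for $k\geq2$ follows from (iii). It remains to give gap reductions for (ii) and (iii), for which gate gadgets of a standard kind suffice.

An \emph{input} is a player with constant utility and no neighbors. Let $f$ be a function of the strategies of some players that is affine in each of them. A \emph{monitor} for $f$ is a new two-action player with those players as neighbors. It gets $0$ for $\Out$, and for $\In$ it gets the value of $f$ at the pure profile played. Thus its $D$ equals $f$, and it enters surely whenever $f>0$. An \emph{and-gate} on two distinct monitors $i,j$ is a monitor for $x_ix_j$, and an \emph{or-gate} is a monitor for $x_i+x_j$.

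For (ii), take a CNF formula. For each propositional variable $v$ create a two-action input. Represent the literals $v$ and $\neg v$ by monitors for $x_v$ and $1-x_v$. Build the negation of the formula from these literals with and-gates and or-gates, and let $a$ be the action $\Out$ of the output. Given an equilibrium, declare $v$ true when $x_v=1$. By induction, every true literal and every true gate enters surely. So, if the formula is unsatisfiable, $\sigma(a)=0$ in every equilibrium. If it has a satisfying assignment, let every player act according to its truth value. This is an equilibrium with $\sigma(a)=1$.

For (iii), take a system of Proposition~\ref{prop:inv}, replacing any equation $\xi\xi=1$ by $\xi=1$. Represent each variable as $\xi=(1+3x_\xi)/2$ by a two-action input. For each equation, written as $f=0$, create monitors for $f$ and $-f$. Join all these monitors by a tree of or-gates, and let $a$ be the action $\Out$ of the root. If the system has no solution, some monitor enters surely in every equilibrium, and then so does the root. If it has a solution, the corresponding inputs, with everyone else staying out, form an equilibrium. This game is in $\GNP^2_3$.

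To obtain a game in $\GNP^3_2$, introduce for each equation $\xi+\eta=\zeta$ a three-action input with probabilities $(\rho,\rho',1-\rho-\rho')$. Replace the equation by $\xi=4\rho$, $\eta=4\rho'$ and $\zeta=4\rho+4\rho'$. Solvability is unchanged because $\xi+\eta\leq4$, and each equation now involves at most two players. Every class in (iii) contains $\GNP^2_3$ or $\GNP^3_2$.
\end{proof}

\subsection{Inapproximability of \PCEx}

\begin{corollary}\label{cor:ext}
Consider approximating the minimum or the maximum in \PCEx, for mixed equilibria and $\Pi=\varnothing$, with additive error less than $\frac12$. A polynomial-time algorithm over entry games, $\GNP^2_3$ or $\GNP^3_2$ implies $\mathrm{P}=\ER$. One over affine entry games or $\GNP^2_2$ implies $\mathrm{P}=\mathrm{NP}$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:gap} to the gap reductions of Theorems~\ref{thm:affine}, \ref{thm:main} and~\ref{thm:graph}.
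\end{proof}

The constant is optimal, since the answer $\frac12$ always has error at most $\frac12$.

\section{Related work}\label{sec:related}

Observable games and both problems are due to Preto, Ferm\'e and Finger~\cite{PFF}. Their two-player theorem uses a reduction of Conitzer and Sandholm~\cite{CS}, in a line of work begun by Gilboa and Zemel~\cite{GZ}. With three players, many questions about constrained equilibria are $\ER$-complete~\cite{SS,GMVY,BM}, even in zero-sum games~\cite{BH}. A restriction on supports is a set of constraints $P(a)=0$. These results therefore already give $\ER$-hardness of \PCE\ over $\GNP_2$, where the number of actions is unbounded. Datta~\cite{Datta} showed that totally mixed equilibria of two-action games realize arbitrary real algebraic varieties, using utilities that distinguish the opponents. Theorem~\ref{thm:main} and Corollary~\ref{cor:univ} need only monotone functions of the number of entrants.

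Entry games are a special case of anonymous games. For these, with a fixed number of actions, Daskalakis and Papadimitriou~\cite{DP} gave an approximation scheme. Chen, Durfee and Orfanou~\cite{CDO} proved that finding an equilibrium to exponential accuracy is PPAD-complete with seven actions, and Liu~\cite{Liu} obtained PPAD-hardness with two; see also~\cite{Settle}. Those lower bounds concern the search for one equilibrium, which is easy in entry games by~\cite{Mil} and the proof of Theorem~\ref{thm:pure}. The idea of storing variables in the distribution of the counts is discussed in~\cite{CDO} and set aside there, because independence places strong restrictions on that distribution. In our setting the restriction is that $F$ must have real roots in the range of positions, and Lemma~\ref{lem:complete} meets it by interpolation. Reductions from number problems, as in Theorem~\ref{thm:affine}, were used earlier for weighted players on parallel links~\cite{FKKMS}.

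For graphical games, NP-hardness of constrained mixed equilibria is known from Greco and Scarcello~\cite{GS}, and the use of players as gates is familiar from Daskalakis, Goldberg and Papadimitriou~\cite{DGP}. The contribution of Theorem~\ref{thm:graph} is the location of the boundaries. Lemma~\ref{lem:two} combines fractional linear relations between probabilities, which appear in the work of Elkind, Goldberg and Goldberg~\cite{EGG}, with a loop argument like Shostak's for linear inequalities in two variables~\cite{Sho}.

Mixtures of equilibria of entry games also arise in econometrics, where they determine which parameters are compatible with observed frequencies~\cite{BMM,BK}. The models used there have random shocks and parametric utilities, whereas our utilities are given by tables.

\section{Conclusions and future work}\label{sec:concl}

In entry games an equilibrium is easy to find, and so is a coherent forecast. Checking a given forecast is polynomial when only pure equilibria count. When mixed equilibria count, it is NP-complete for affine utilities and $\ER$-complete for general non-increasing ones. The hardness is already present in the port authority's simplest question, whether a given company ever enters.

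Several questions remain. In the proof of Theorem~\ref{thm:main}, the free players have constant utilities and may use irrational probabilities. We do not know whether $\ER$-hardness persists when all utilities are strictly decreasing, or when strategies must be rational; Theorem~\ref{thm:affine} gives NP-hardness in both cases. Both reductions to entry games use numbers with polynomially many bits, so the case of polynomially bounded integer utilities is open. Finally, over $\GNP^2_2$ with many constraints we have shown only that \PCE\ is NP-hard and belongs to $\ER$.

\end{document}
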